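# Choice of bandwidth when the trend and non-Gaussian residuals share the same frequencies

Claude

*Autonomous unpublished manuscript*

## Summary

Bandwidth selectors for correlated residuals typically learn the residual spectrum where the regression function is negligible and extrapolate it towards frequency zero. We show that non-Gaussianity can replace this extrapolation. The design is equally spaced, and the residuals are an unknown filter of a fixed, unknown, weakly dependent process with all moments. The filter and the regression function may change with the sample size $n$. They must be polynomially bounded and well behaved after finitely many differences, and the filter must satisfy a condition on its range. Their low-frequency parts are otherwise arbitrary. If a certain sum of higher cumulants of the driving process is nonzero, a single selector uniformly attains the weighted risk of the best bandwidth in a grid of polynomial size in $[n^{-1+\alpha},n^{-\alpha}]$, up to a factor $1+O(1/\log n)$ and a remainder below every power of $n$. If the driving process is Gaussian, $\alpha$ is small and the grid is fine, every estimator loses a power of $n$. For independent innovations, uniformly optimal selection in this setting is therefore possible if and only if they are not normal.

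*Some key words:* Bandwidth selection; Correlated residuals; Cumulant; Identifiability; Kernel estimator; Oracle inequality.

## 1. Introduction

Consider observations at the points $t_i=(i-\frac12)/n$ of the form

$$Y_i=g(t_i)+\varepsilon_i\quad(i=1,\ldots,n),\tag{1·1}$$

with stationary residuals of mean zero. At an interior design point, the estimator of Gasser & Müller (1979) with kernel $W$ and bandwidth $b$ is

$$\hat g(t_i,b)=\sum_jK_{b,j}Y_{i-j},\qquad K_{b,j}=\int_{(j-1/2)/(nb)}^{(j+1/2)/(nb)}W(x)\,dx.\tag{1·2}$$

The best $b$ depends on how much of the slow variation in the data is due to $g$ and how much to the residuals.

Herrmann, Gasser & Kneip (1992) sought a selector that needs no model for the correlation. They estimated the residual spectrum at zero from lagged differences and inserted it in a plug-in rule. They also identified the basic obstacle: both $g$ and the residuals tend to have large power near frequency zero, and it is hard to tell the two apart without restrictive assumptions. In their limit theory $g$ and the residual process are fixed, so the obstacle eventually disappears. It remains when the correlation extends over a bandwidth or more, as it may in densely sampled physiological records.

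Other methods face the same obstacle; see Chiu (1989), Altman (1990), Hart (1991) and the review by Opsomer, Wang & Yang (2001). Hall, Lahiri & Polzehl (1995) obtained first-order optimal bandwidths under short and long memory, given suitable block lengths. Beran & Feng (2002) used a fractional model. De Brabanter et al. (2018) and Liu & Kong (2025) use kernels vanishing at or near the origin. They allow the correlation to depend on $n$, but require it to die out within the order of a bandwidth. Caron Parte, Dedecker & Michel (2026) give risk bounds for general $g$ and Gaussian residuals, with penalties that involve the unknown dependence. We know of no optimality result in which both $g$ and the residual spectrum are unknown and of unrestricted shape at the frequencies that determine the bandwidth.

Such a result is proved here. Let

$$\varepsilon_i=\sum_jA_j\eta_{i-j},\tag{1·3}$$

where the source $\eta$ is a fixed weakly dependent process, possibly nonlinear, and the filter $A$ may depend on $n$. Suppose for illustration that the $\eta_i$ are independent and skewed. Differencing removes the low frequencies of both $g$ and $\varepsilon$. The squared differences are nevertheless correlated with the low frequencies of $\eta$, and hence of $\varepsilon$, while having almost nothing to do with $g$. They serve as an instrumental variable, which measures the noise lying underneath the trend.

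In general, call the source *coupled* if

$$\sum_{j=-\infty}^{\infty}\operatorname{cum}(\eta_j,\eta_{j_1},\ldots,\eta_{j_u})\ne0\quad\text{for some }u\ge2\text{ and some }j_1,\ldots,j_u.\tag{1·4}$$

For coupled sources we prove an oracle inequality with leading constant one. It is uniform over all $g$ and $A$ satisfying the differencing, range and size conditions of §3. For Gaussian sources even the optimal rate is unattainable on this class.

Identification through non-normality goes back to Geary (1942) and Reiersøl (1950) for errors in variables. Lii & Rosenblatt (1982) estimated transfer functions from higher-order spectra. Closest to our first step, Giannakis & Delopoulos (1990) used cumulants to estimate the spectrum of a linear non-Gaussian signal in Gaussian noise. Here the contamination is a deterministic sequence, the source need not be linear, and the relevant cumulant is unknown. Moreover, the error must be uniformly small compared with the optimal risk, which may be a minute fraction of the power in the data.

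The selector is defined in §2 and its properties are stated in §3. Examples and limitations follow in §4, and the proofs are in the Appendix.

## 2. Definition of the method

Write $g_i=g(t_i)$. For a weight function $v$ supported inside $(0,1)$, put $v_i=v(t_i)/\sum_jv(t_j)$, $\langle x,y\rangle=\sum v_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. The criteria are the discrete versions

$$\operatorname{ISE}(b)=\|K_bY-g\|^2,\qquad \operatorname{MISE}(b)=E\{\operatorname{ISE}(b)\}.$$

A filter $F$ acts by $(Fx)_i=\sum F_jx_{i-j}$ and has transfer function $F(\lambda)=\sum F_je^{-\mathrm ij\lambda}$. Products of filters are convolutions. The filter has width at most $R$ if $F_j=0$ for $|j|>R$. We use the norms

$$|F|_2=\Big(\sum F_j^2\Big)^{1/2},\qquad |F|_*=\sum(1+|j|)|F_j|,\qquad |F|_\infty=\sup_\lambda|F(\lambda)|.$$

Let $I$ be the identity, $\Delta$ the backward difference and $M_p$ the average of $p$ consecutive values. Integrals over frequency are taken on $[-\pi,\pi]$ with respect to $d\lambda/(2\pi)$. With $f_\eta$ the spectrum of $\eta$ and $f=|A(\lambda)|^2f_\eta$, define

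$$S(F,G)=\operatorname{cov}\{(F\varepsilon)_0,(G\varepsilon)_0\}=\int F\bar Gf.$$

Fix $0<\alpha<\frac12$. Put $\ell=\log n$ and, rounding upwards,

$$r=(\log\ell)^{1/2},\quad k=\ell^2,\quad p=\exp(\ell^{1/2}),\quad R=n^{1-\alpha/2},\quad m=n^{1-\alpha/4}.$$

We first estimate $S(F,G)$. Let $X=\Delta^rY$. A lag vector is an integer vector $\tau=(\tau_1,\ldots,\tau_u)$ with $2\le u\le r$, $\tau_1=0$ and $|\tau_j|\le\ell$. It defines an instrument

$$Z_i=\Pi_i-\langle\Pi,1\rangle,\qquad \Pi_i=X_{i+\tau_1}\cdots X_{i+\tau_u},$$

and the statistics

$$\hat c_\nu(F)=\sum_iv_i(FY)_iZ_{i-\nu},\qquad \hat N(F,G)=\sum_{|\nu|\le2m}\hat c_\nu(F)\hat c_\nu(G).\tag{2·1}$$

At low frequencies $\hat N$ estimates $S$ times a constant, which measures the strength of the instrument. This constant can be found in a band where $g$ is negligible, even if the residual spectrum there is entirely different from that near zero. The steps are as follows.

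(i) With $\Phi=\Delta^rM_p^{4r}$, compute $\hat\rho=\hat N(\Phi,\Phi)/\|\Phi Y\|^2$ for each lag vector.

(ii) Among the lag vectors with $\hat\rho\ge\|X\|^{2u}/\ell$, take any one with the smallest $u$.

(iii) For this lag vector set $\hat S(F,G)=\hat N(F,G)/\hat\rho$.

If no lag vector qualifies, or a quantity is undefined, any bandwidth may be returned.

The error of $\hat S$ is small only relative to the power of the filtered data, trend included. We therefore compare two bandwidths at a time and apply $\hat S$ only at the frequencies where it is needed. For $b<b'$ write $K=K_b$, $K'=K_{b'}$ and $\kappa=2(1+\int|W|)^2$, and define

$$U_0=(K^2+K'^2)/\kappa,\qquad U_1=\{(I-K)^2+(I-K')^2\}/\kappa,$$

$$P_0=(I-K^2)(I-U_0)^k,\qquad P_1=K^2(I-U_1)^k,$$

$$D=K-K',\qquad G=I-P_0-P_1,\qquad H=K+K'-2I+2P_0.$$

The filter $P_0$ picks out the frequencies that both smoothers suppress, $P_1$ those that both retain, and $G$ the rest. We estimate $\operatorname{MISE}(b)-\operatorname{MISE}(b')$ by

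$$\hat Q(b,b')=\langle DY,HY\rangle+2\hat S(D,G).\tag{2·2}$$

Say that $b$ beats $b'$ if $\hat Q(b,b')\le0$, and that $b'$ beats $b$ otherwise. Given a finite set $\mathcal H$ of bandwidths, $\hat b$ is an element with the most wins. Tournaments of this kind are familiar in density estimation (Devroye & Lugosi, 2001).

## 3. Asymptotic results

The law of $\eta$ is fixed, whereas $g$ and $A$ may depend on $n$. The constant $L\ge1$ below is arbitrary and is not used by the selector.

*Assumption* 1. The kernel $W$ is symmetric and of bounded variation, vanishes outside $[-1,1]$ and has integral one. The weight is $v=\exp(-1/v_0)$, where $v_0$ is Lipschitz on the real line, positive on $(\delta,1-\delta)$ for some $0<\delta<\frac12$, and zero elsewhere. The set $\mathcal H$ lies in $[n^{-1+\alpha},n^{-\alpha}]$, and its size is at most a fixed power of $n$.

*Assumption* 2. The source is strictly stationary with mean zero and all moments finite, $f_\eta$ is bounded away from zero, and for every $u\ge1$

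$$\sum_{j_1,\ldots,j_u}(1+|j_1|+\cdots+|j_u|)\,|\operatorname{cum}(\eta_0,\eta_{j_1},\ldots,\eta_{j_u})|<\infty.$$

*Assumption* 3. For some integer $0\le d\le L$,

$$\sum_{i=d+1}^n(\Delta^dg)_i^2\le L,\qquad|\Delta^dA|_*\le L.$$

Also $|A(\lambda)|\ge L^{-1}(|\lambda|/\pi)^L$ for $n^{-1/L}\le|\lambda|\le\pi$.

*Assumption* 4. We have $\max|g_i|\le n^L$ and $|A|_2\le n^L$. For every filter $F$ of width at most $R$,

$$\sum_{|j|>m}(FA)_j^2\le Ln^{-1/L}|FA|_2^2.$$

Assumption 1 admits kernels of any order. Assumption 2 is a standard mixing condition (Brillinger, 1981), slightly stronger than that of Herrmann et al. (1992), but imposed on the source only. Assumption 3 expresses the premise of difference-based methods: after enough differencing the trend is negligible and the noise is regular. It leaves the shape of both at low frequencies free, as Example 1 will show. Assumption 4 limits the range of the filter. The selector is scale invariant, so the last two assumptions need hold only in some unit of measurement.

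All constants and $O$-terms are uniform over the pairs $(g,A)$ satisfying Assumptions 3 and 4. An event holds *with high probability* if its complement has probability $O(n^{-q})$ for every $q$, uniformly also in the filters involved. Put

$$T(F)^2=E\|FY\|^2=\|Fg\|^2+S(F,F).$$

The first result separates the two spectra.

**Proposition 1.** *Let Assumptions 1–4 hold and let the source be coupled. For any filters $F$ and $G$ of width at most $R$, with high probability*

$$|\hat S(F,G)-S(F,G)|\le p^{-1/4}T(F)T(G)+\ell^7\int|\lambda F(\lambda)G(\lambda)|f(\lambda).$$

The last term is negligible when the filtered noise is concentrated at low frequencies. In that case $\hat S(F,F)/\|FY\|^2$ consistently estimates the share of the power of $FY$ that is due to noise.

Next we bound the error of a comparison by the risks of the two competitors alone. Write $\operatorname{MISE}_+(b)=\operatorname{MISE}(b)+\exp(-\ell^2/2)$.

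**Proposition 2.** *Under the conditions of Proposition 1 there is a constant $C$ such that, with high probability, for all $b<b'$ in $\mathcal H$,*

$$|\hat Q(b,b')-\{\operatorname{MISE}(b)-\operatorname{MISE}(b')\}|\le C\ell^{-1}\{\operatorname{MISE}_+(b)+\operatorname{MISE}_+(b')\}.$$

**Theorem 1.** *Let Assumptions 1–4 hold and let the source be coupled. There is a constant $C$ such that, for every $q$,*

$$E\{\operatorname{ISE}(\hat b)\}\le\Big(1+\frac C{\log n}\Big)\min_{b\in\mathcal H}\operatorname{MISE}(b)+O(n^{-q}).\tag{3·1}$$

*Moreover, with high probability,*

$$\operatorname{ISE}(\hat b)\le\Big(1+\frac C{\log n}\Big)\min_{b\in\mathcal H}\operatorname{ISE}(b)+O(n^{-q}),$$

*and the same holds with $\operatorname{MISE}$ in place of $\operatorname{ISE}$ on both sides.*

For Gaussian sources the conclusion fails for every estimator, even if the law of the source is known and $g$ obeys the discrete form of $\int(g'')^2\le1$.

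**Theorem 2.** *Let Assumptions 1 and 2 hold with a Gaussian source. Suppose that $\alpha\le1/20$, $L\ge10$, and $\mathcal H$ meets both $[\frac12n^{-1/5},n^{-1/5}]$ and $[\frac12n^{-1/20},n^{-1/20}]$. There are $c,C>0$ such that, for all large $n$ and every estimator $\tilde g$, some pair $(g,A)$ satisfying Assumptions 3 and 4 has*

$$\min_{b\in\mathcal H}\operatorname{MISE}(b)\le Cn^{-7/10},\qquad\operatorname{pr}(\|\tilde g-g\|^2\ge cn^{-3/5})\ge\tfrac13.$$

*The pair can be chosen with $n^3\sum(\Delta^2g)_i^2\le1$, and with $A$ a finite filter having nonnegative coefficients and $|A|_2\le2$.*

**Corollary.** *Let Assumption 1 hold, with $\alpha$, $L$ and $\mathcal H$ as in Theorem 2. Let the $\eta_i$ be independent and identically distributed with mean zero, positive variance and all moments finite. A selector satisfying*

$$E\{\operatorname{ISE}(\hat b)\}\le\{1+o(1)\}\min_{b\in\mathcal H}\operatorname{MISE}(b)+O(n^{-1}),$$

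*uniformly under Assumptions 3 and 4, exists if and only if the $\eta_i$ are not normal.*

*Remark* 1. Since $W$ has bounded variation, $\operatorname{MISE}(b)^{1/2}$ is Lipschitz in $b$ with constant $O(n^{L+1})$. If $\mathcal H$ is a grid of mesh $n^{-L-1-q}$, then (3·1) holds for that $q$ with the infimum over the whole interval $[n^{-1+\alpha},n^{-\alpha}]$.

*Remark* 2. The proof of Theorem 1 does not require the two competitors to use the same kernel. With the largest of the corresponding values of $\kappa$, the tournament also chooses optimally among finitely many kernels, for instance of different orders.

## 4. Examples and limitations

The condition on $g$ in Assumption 3 holds for fixed functions of bounded variation or with Hölder exponent $\frac12$. It also holds for trigonometric polynomials of degree $n^{1-\gamma}$, $\gamma>0$, with polynomially bounded coefficients. The choice $A=I$ gives a fixed residual process. In the following examples $d$ and $L$ are taken large enough.

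*Example* 1: *Arbitrary low frequencies.* Let $N=\lceil n^\gamma\rceil$ with $0<\gamma\le1-\alpha$. Take any sequence $x$ and any filter $B$ of width at most $n^{1-\alpha}$, both with entries bounded by a fixed power of $n$, and set

$$g=M_N^dx,\qquad A=I+M_N^dB.$$

The absolute coefficients of $\Delta M_N$ sum to $2/N$, and $|M_N(\lambda)|\le\pi/(N|\lambda|)$. This gives Assumption 3, and the tail sum in Assumption 4 is zero. Since $M_N(\lambda)$ is close to one for $|\lambda|\ll n^{-\gamma}$, the trend and the filter there are as arbitrary as $x$ and $B$. In particular, $g$ may be a realization of an independent copy of the slow part of the noise.

*Example* 2: *Oversampling.* Let $A(\lambda)$ be a product of a fixed number of factors $(1-\theta e^{-\mathrm i\lambda})^{\pm1}$, each with its own $\theta\in[0,1-n^{\alpha-1}]$. Each factor multiplied by $\Delta^2$ has bounded $|\cdot|_*$-norm, and $|\lambda|/\pi\le|1-\theta e^{-\mathrm i\lambda}|\le2$. This gives Assumption 3. Assumption 4 holds because $|A(\lambda)|$ lies between two powers of $n$, while $\sum_{j>m-R}|A_j|$ is smaller than every power. The correlation may extend over many optimal bandwidths.

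*Example* 3: *Long or negative memory.* Let $A=\Delta^{-\theta}$ with $|\theta|<\frac12$. The conditions on $A$ in Assumption 3 hold with $d=2$. For $j>m$ put $y_\nu=A_{j-\nu}\omega(\nu/R)$, where $\omega$ is Lipschitz, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Summation by parts gives $|y(\lambda)|\le Cj^{\theta-1}\min(R,|\lambda|^{-1})$. Hence

$$|(FA)_j|=\Big|\int F\bar y\Big|\le|FA|_2\Big(\int|y/A|^2\Big)^{1/2}\le C|FA|_2\,j^{\theta-1}R^{1/2-\theta}.$$

The tail sum in Assumption 4 is thus at most $C(R/m)^{1-2\theta}|FA|_2^2$.

Coupling also occurs for nonlinear sources. Let $\eta_i=\sigma_iz_i$ satisfy Assumption 2, where the $z_i$ are independent standard normal variables, independent of the stationary process $\sigma$. The sum in (1·4) with $u=3$ and $j_1=j_2=j_3=0$ is $3\operatorname{var}(\sigma_0^2)$, so any nonconstant $\sigma_0^2$ suffices.

There are three limitations. First, (1·3) requires the slow and fast parts of the noise to have a common source. An independent slow component cannot be distinguished from $g$. Secondly, we do not decide the case of dependent sources that are neither Gaussian nor coupled. Thirdly, the results are asymptotic, with constants depending on the law of $\eta$. The tuning sequences were chosen to cover all $L$ and all coupled sources at once, and no claim is made for moderate sample sizes.

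## Appendix

### *Proofs*

Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. Write $U\prec x$ if, for every $\epsilon>0$, $|U|\le n^\epsilon x$ with high probability. Polynomially many such statements hold simultaneously. For all $c$ and $C$,

$$C^r=o(\ell^c),\qquad\ell^C=o(p^c),\qquad p^{Cr}=o(n^c).$$

Also $v_i\le C/n$, and $f_\eta$ is Lipschitz with $c\le f_\eta\le C$. Thus $S(F,F)$ and $|FA|_2^2$ are of the same order. All statistics involve only indices in $J=[\delta n/2,(1-\delta/2)n]$.

**Lemma 1.** *Let $q$ be even and let $\xi,\xi'$ be jointly stationary with mean zero. Suppose that each joint cumulant of order at most $2q$, summed in absolute value over all time indices but one, is at most $\Lambda\ge1$. Then*

$$E\Big(\sum x_i\xi_i\Big)^q\le C_q\Lambda^q\Big(\sum x_i^2\Big)^{q/2},$$

$$E\Big[\sum x_{ij}\{\xi_i\xi'_j-E(\xi_i\xi'_j)\}\Big]^q\le C_q\Lambda^q\Big(\sum x_{ij}^2\Big)^{q/2}.$$

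*Proof.* It suffices to treat finite arrays. Expand the second left-hand side in cumulants. Because of the centring, only those partitions of the $2q$ variables remain in which every block meets at least two of the $q$ factors.

Fix such a partition. In each block $B$, let $s_B$ be the time index of one member and describe the others by their offsets from $s_B$. The product of cumulants depends only on the offsets, and its absolute sum is at most $\Lambda^q$. For fixed offsets, each $s_B$ occurs in at least two factors of $\prod_{a=1}^q|x_{i_aj_a}|$. Sum over the $s_B$ one at a time, using

$$\sum_s\prod_a|\phi_a(s)|\le\prod_a\Big\{\sum_s\phi_a(s)^2\Big\}^{1/2},$$

which holds for two or more functions. The result is at most $(\sum x_{ij}^2)^{q/2}$. The linear form is treated in the same way. □

**Lemma 2.** *For filters $F,G$ of width at most $R$ and nonrandom sequences $x,y$,*

$$\langle x+F\varepsilon,y+G\varepsilon\rangle-\langle x,y\rangle-S(F,G)\prec n^{-c}\{\|x\|^2+S(F,F)\}^{1/2}\{\|y\|^2+S(G,G)\}^{1/2}.$$

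*Proof.* The matrix $\mathbf F$ with entries $v_i^{1/2}(FA)_{i-j}$ has Hilbert–Schmidt norm $|FA|_2$. Its part with $|i-j|\le m$ has operator norm at most $C(m/n)^{1/2}|FA|_2$. By Assumption 4 the rest has Hilbert–Schmidt norm at most $n^{-c}|FA|_2$. Hence $\mathbf F$ has operator norm at most $n^{-c}|FA|_2$, and similarly for $\mathbf G$.

The left-hand side is a centred quadratic form in $\eta$ with matrix $\mathbf F^{\mathrm T}\mathbf G$, plus linear forms with coefficient vectors $\mathbf G^{\mathrm T}(v_i^{1/2}x_i)$ and $\mathbf F^{\mathrm T}(v_i^{1/2}y_i)$. Apply Lemma 1. □

For a coupled source let $u_*$ be the least $u$ for which (1·4) holds. Put $A^\circ=\Delta^rA$ and $X^\circ=A^\circ\eta$. Since $r>d$, Assumption 3 gives

$$|A^\circ|_*\le3^rL,\qquad A^\circ(0)=0,\qquad\sum_{i=r+1}^n(X_i-X_i^\circ)^2\le4^rL.\tag{A1}$$

For a lag vector with $u\le u_*$, let $\Pi_i^\circ=\prod_aX^\circ_{i+\tau_a}$ and $Z_i^\circ=\Pi_i^\circ-E(\Pi_i^\circ)$. Define a filter $h$ and a function $\rho$ by

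$$h_j=E(\eta_jZ_0^\circ),\qquad\rho(\lambda)=|h(\lambda)|^2/f_\eta(\lambda).$$

**Lemma 3.** (i) *For $u\le u_*$ and each fixed $q$, the pair $(\eta,Z^\circ)$ satisfies the condition of Lemma 1 with $\Lambda=\ell$. Furthermore,*

$$|h|_*\le\ell^2,\qquad\rho\le C\ell^4,\qquad|\rho(\lambda)-\rho(0)|\le C\ell^4|\lambda|.$$

(ii) *Some lag vector with $u=u_*$ has $\rho(0)\ge c^r$.*

*Proof.* (i) By multilinearity and (A1), the joint cumulants of $(\eta,X^\circ)$ of any fixed order have absolute sums at most $C^r$. A cumulant of products is the sum, over the partitions of all the factors that connect all the products, of the product of the cumulants of the blocks (Brillinger, 1981, Theorem 2.3.2). For such a partition, the time differences within blocks determine the relative times of the products. Its contribution to the absolute sum is therefore at most the product of the absolute sums for its blocks. The total is at most $C^r\le\ell$.

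Next, with $B$ running over the nonempty subsets of $\{1,\ldots,u\}$,

$$h_j=\sum_B\operatorname{cum}(\eta_j,X^\circ_{\tau_a}:a\in B)\;E\Big(\prod_{a\notin B}X^\circ_{\tau_a}\Big).\tag{A2}$$

Assumption 2, (A1) and $|\tau_a|\le\ell$ give $|h|_*\le C^r\ell\le\ell^2$. The bounds for $\rho$ follow.

(ii) Take $u=u_*$ and sum (A2) over $j$. Sets with $|B|=1$ contribute nothing, since $A^\circ(0)=0$. Sets with $2\le|B|<u_*$ contribute nothing, by multilinearity and the minimality of $u_*$. Thus

$$h(0)=\Gamma(\tau):=\sum_j\operatorname{cum}(\eta_j,X_0^\circ,X^\circ_{\tau_2},\ldots,X^\circ_{\tau_u}).$$

Regard $\Gamma$ as a function on $\mathbb Z^{u-1}$, and let $\Gamma_\eta$ be the same function with $\eta$ in place of $X^\circ$. The latter is summable and not identically zero, so its Fourier transform $\psi$ is nonzero on an open set. Fix a point $(\lambda_2,\ldots,\lambda_u)$ of this set such that its coordinates and $\lambda_1=-\lambda_2-\cdots-\lambda_u$ are all nonzero modulo $2\pi$.

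At this point the transform of $\Gamma$ is $\psi\prod_{a=1}^uA^\circ(\lambda_a)$, which has modulus at least $c_1^r$ by Assumption 3. Hence $\sum|\Gamma(\tau)|\ge c_1^r$. Assumption 2 and (A1) give

$$\sum_\tau(1+\max_a|\tau_a|)|\Gamma(\tau)|\le C_1^r.$$

The vectors with $\max|\tau_a|\le2(C_1/c_1)^r$ therefore contribute at least $c_1^r/2$ to $\sum|\Gamma(\tau)|$. There are at most $C^r$ of them, and all are lag vectors. One of them has $|\Gamma(\tau)|\ge c^r$. □

**Lemma 4.** *For $u\le u_*$ and filters $F,G$ of width at most $R$,*

$$\hat N(F,G)-\int F\bar Gf\rho\prec n^{-c}T(F)T(G).$$

*Proof.* Lemma 1 gives $\max_{1\le i\le n}|X_i^\circ|\prec1$, so (A1) implies $\sum_{i\in J}(\Pi_i-\Pi_i^\circ)^2\prec1$. Lemmas 1 and 3 give $\langle Z^\circ,1\rangle\prec n^{-1/2}$. Together these show that $\langle\Pi,1\rangle-E(\Pi_0^\circ)\prec n^{-1/2}$. Hence $\zeta=Z-Z^\circ$ satisfies $\sum_{i\in J}\zeta_i^2\prec1$.

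Since $E\{(F\varepsilon)_iZ^\circ_{i-\nu}\}=(FAh)_\nu$,

$$\begin{aligned}\hat c_\nu(F)-(FAh)_\nu={}&\sum_iv_i(Fg)_iZ^\circ_{i-\nu}+\sum_{i,j}v_i(FA)_{i-j}\{\eta_jZ^\circ_{i-\nu}-E(\eta_jZ^\circ_{i-\nu})\}\\&+\sum_iv_i(FY)_i\zeta_{i-\nu}.\end{aligned}$$

Each term is $\prec n^{-1/2}T(F)$. For the first two this follows from Lemmas 1 and 3. For the third it follows from the Cauchy–Schwarz inequality and $\|FY\|\prec T(F)$, a consequence of Lemma 2. The Euclidean norm of these errors over $|\nu|\le2m$ is thus $\prec(m/n)^{1/2}T(F)$.

Splitting both $FA$ and $h$ at lag $m$ gives

$$\Big\{\sum_{|\nu|>2m}(FAh)_\nu^2\Big\}^{1/2}\le\{(Ln^{-1/L})^{1/2}+m^{-1}\}\,|FA|_2|h|_*.$$

So the vector $\hat c(F)$, extended by zeros, is at distance $\prec n^{-c}T(F)$ from $FAh$, and $|FAh|_2\le C\ell^2T(F)$. The same holds for $G$. By Parseval's identity the scalar product of $FAh$ and $GAh$ is $\int F\bar Gf\rho$. □

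*Proof of Proposition* 1. For $|\lambda|\ge p^{-1/2}$ we have $|M_p(\lambda)|\le\pi p^{-1/2}$, so that $|\Phi|^2f\le C^rp^{-4r}$. Integration over $1/(2p)\le\lambda\le1/p$, where $|M_p(\lambda)|\ge\frac12$, and Assumption 3 give $S(\Phi,\Phi)\ge c^rp^{-2r-2L-1}$. Also $\|\Phi g\|^2\le C4^r/n$. As $r\to\infty$, it follows that

$$\int|\lambda||\Phi|^2f\le2p^{-1/2}S(\Phi,\Phi),\qquad\|\Phi g\|^2\le n^{-1/2}S(\Phi,\Phi).$$

By Lemmas 2–4, with high probability and simultaneously for all lag vectors with $u\le u_*$,

$$|\hat\rho-\rho(0)|\le p^{-1/3}.\tag{A3}$$

Assumption 3 and Lemma 2 also give $c^r\le\|X\|^2\le C^r$ with high probability. For $u\le u_*$ the threshold in step (ii) then lies between $\ell^{-2}$ and $\ell^{-1/2}$, and the lag vector of Lemma 3(ii) exceeds it. The chosen vector therefore has $u\le u_*$ and $\hat\rho\ge\ell^{-2}$. Lemma 4 applies to it, since that lemma holds simultaneously for all such vectors. Finally,

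$$\hat\rho(\hat S-S)=\Big(\hat N-\int F\bar Gf\rho\Big)+\int F\bar Gf\{\rho-\rho(0)\}+\{\rho(0)-\hat\rho\}S.$$

Bound the three terms by Lemma 4, Lemma 3(i) and (A3), using $|S(F,G)|\le T(F)T(G)$. □

The next lemma shows that filters almost commute with the weight. For all integers $i$ let

$$\tilde v_i=\{v(t_i)+e^{-\ell^2}\}\Big/\sum_jv(t_j),$$

and denote the corresponding scalar product and norm by the subscript $\sim$.

**Lemma 5.** *For a symmetric filter $F$ of width at most $R$ and square summable sequences $x,y$,*

$$\|Fx\|_\sim\le2|F|_\infty\|x\|_\sim,\qquad|\langle Fx,y\rangle_\sim-\langle x,Fy\rangle_\sim|\le n^{-c}|F|_\infty\|x\|_\sim\|y\|_\sim.$$

*Proof.* With $z=1/s$, the derivative of $\log(e^{-1/s}+e^{-\ell^2})$ with respect to $s>0$ is at most $z^2\min(1,e^{\ell^2-z})\le\ell^4$. Hence $|\log\tilde v_i-\log\tilde v_j|\le C\ell^4|i-j|/n$.

Let $\mathbf V=\operatorname{diag}(\tilde v_i^{1/2})$ and divide the integers into intervals of length $R$. The matrix of $F$ is block tridiagonal, and each block has operator norm at most $|F|_\infty$. On two adjacent intervals $\tilde v_i$ is constant up to a factor $1+O(\ell^4R/n)$. Therefore $\mathbf VF\mathbf V^{-1}-F$ has unweighted operator norm at most $C\ell^4(R/n)|F|_\infty$. Both claims follow, since $F$ is self-adjoint in the unweighted scalar product. □

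*Proof of Proposition* 2. Fix $b<b'$ and put $\mu=\operatorname{MISE}_+(b)+\operatorname{MISE}_+(b')$. Extend $g_i$ by zero outside $1,\ldots,n$, and let $\beta=(I-K)g$ and $\beta'=(I-K')g$. Then $\operatorname{MISE}(b)=\|\beta\|^2+S(K,K)$, and similarly for $b'$. We have $Dg=\beta'-\beta$, $Hg=-\beta-\beta'+2P_0g$ and $H+2G=K+K'-2P_1$. Consequently

$$\begin{aligned}&\langle Dg,Hg\rangle+S(D,H)+2S(D,G)\\&\qquad=\operatorname{MISE}(b)-\operatorname{MISE}(b')+2\langle Dg,P_0g\rangle-2S(D,P_1).\end{aligned}\tag{A4}$$

All these filters are symmetric, with width at most $(2k+2)(n^{1-\alpha}+1)\le R$. The transfer functions of $U_0$ and $U_1$ take values in $[0,1]$, and $x^{1/2}(1-x)^k\le k^{-1/2}$ on that interval.

We first bound the last two terms of (A4). Since $|D(\lambda)|\le CU_1(\lambda)^{1/2}$,

$$|S(D,P_1)|\le Ck^{-1/2}S(K,K)\le C\mu/\ell.$$

For the other term write

$$Dg=K\beta'-K'\beta,\qquad P_0g=\Psi\beta,\qquad\Psi=(I+K)(I-U_0)^k.$$

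Here $|\Psi|_\infty\le C$, while $|K\Psi|_\infty$ and $|K'\Psi|_\infty$ are at most $Ck^{-1/2}$. Replacing $v_i$ by $\tilde v_i$ changes each of $\langle Dg,P_0g\rangle$, $\|\beta\|^2$ and $\|\beta'\|^2$ by at most $Cn^{2L}e^{-\ell^2}\le\mu/n$. Lemma 5 now gives

$$|\langle Dg,P_0g\rangle|\le|\langle\beta',K\Psi\beta\rangle_\sim|+|\langle\beta,K'\Psi\beta\rangle_\sim|+Cn^{-c}\mu\le C\mu/\ell.$$

It remains to compare $\hat Q$ with the left-hand side of (A4). We use

$$G=K^2\{I-(I-U_1)^k\}+(I-K^2)\{I-(I-U_0)^k\}$$

and $I-(I-U)^k=U\sum_{j<k}(I-U)^j$. These identities give, at each frequency,

$$|G|\le Ck(K^2+K'^2),\qquad|D|+|G|+|H|\le Ck(|K|+|K'|).\tag{A5}$$

They also show that each of $D$, $G$ and $H$ has the form $F_1(I-K)+F_2(I-K')$, with $F_1,F_2$ symmetric, of width at most $R$, and $|F_1|_\infty+|F_2|_\infty\le Ck$. Using (A5) for the noise and Lemma 5 for the trend, we obtain

$$T(D)^2+T(G)^2+T(H)^2\le Ck^2\mu.$$

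Bounded variation of $W$ gives $\sum_j|K_{b,j}-K_{b,j-1}|\le C/(nb)$. Hence $|\lambda D(\lambda)|\le Cn^{-\alpha}$, and (A5) yields $\int|\lambda DG|f\le Ckn^{-\alpha}\mu$. By Lemma 2 and Proposition 1, with high probability $\hat Q$ differs from the left-hand side of (A4) by at most

$$C(n^{-c}k^2+p^{-1/4}k^2+\ell^7kn^{-\alpha})\mu=o(\mu/\ell).$$

There are only polynomially many pairs $(b,b')$, so the bound holds for all of them. □

*Proof of Theorem* 1. On the event of Proposition 2, if $b$ beats $b'$, in either order of size, then

$$\operatorname{MISE}_+(b)\le(1+C/\ell)\operatorname{MISE}_+(b').$$

Let $b_M$ minimize $\operatorname{MISE}$ over $\mathcal H$. Either $\hat b=b_M$, or $\hat b$ beats $b_M$, or $\hat b$ beats a bandwidth that beats $b_M$. Otherwise $b_M$ would beat $\hat b$ and everything that $\hat b$ beats, and would have more wins; this observation is due to Landau (1953). At most two applications of the last inequality prove the assertion for $\operatorname{MISE}$.

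By Lemma 2, $\operatorname{ISE}(b)=\{1+O(n^{-c})\}\operatorname{MISE}(b)$ for all $b\in\mathcal H$ with high probability. This proves the assertion for $\operatorname{ISE}$.

Finally, $\operatorname{ISE}(\hat b)\le C\max_{1\le i\le n}(g_i^2+\varepsilon_i^2)$. The second moment of this bound is at most a fixed power of $n$, by Assumption 4 and Lemma 1. By the Cauchy–Schwarz inequality the exceptional event contributes $O(n^{-q})$ to the expectation for every $q$, which gives (3·1). □

*Proof of Theorem* 2. We quantify the familiar fact that a Gaussian trend can be absorbed in Gaussian residuals. Let $N=\lceil n^{17/20}\rceil$ and $\theta=\theta_0n^{1/8}$, with $\theta_0>0$ a small constant. Let $\chi$ be the filter with transfer function $|M_N(\lambda)|^6$, and put $A'=I+\theta\chi$.

The filter $A'$ has nonnegative coefficients and width at most $3N\le m-R$. Also

$$A'(\lambda)\ge1,\qquad|A'|_2\le1+\theta N^{-1/2},\qquad|\Delta^2A'|_*\le8+C\theta/N.$$

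Thus $(0,A')$ satisfies Assumptions 3 and 4. For this pair $\operatorname{MISE}(b)\le C\theta^2/(nb)$, so the minimum over $\mathcal H$ is at most $Cn^{-7/10}$.

Let $\xi$ be a centred stationary Gaussian process, independent of $\eta$, with spectrum $\phi=(2\theta\chi+\theta^2\chi^2)f_\eta$. Then $\xi+\eta$ and $A'\eta$ have the same law. We have $\chi(\lambda)\le\min\{1,(\pi/(N|\lambda|))^6\}$, and $\chi(\lambda)\ge c$ for $|\lambda|\le1/N$. Therefore

$$E\Big\{n^3\sum_{i=3}^n(\Delta^2\xi)_i^2\Big\}\le n^4\int\lambda^4\phi\le Cn^4\theta^2N^{-5}\le C\theta_0^2,\qquad E\|\xi\|^2=\int\phi\ge c\theta_0^2n^{-3/5}.$$

Further, $\operatorname{var}\|\xi\|^2\le Cn^{-1}(\sup\phi)E\|\xi\|^2=o\{(E\|\xi\|^2)^2\}$. Choose $\theta_0$ and then $c_0$ small, and put $\sigma^2=c_0n^{-3/5}$. The event

$$\Omega=\Big\{n^3\sum_{i=3}^n(\Delta^2\xi)_i^2\le1,\quad\max_{1\le i\le n}|\xi_i|\le n,\quad\|\xi\|\ge2\sigma\Big\}$$

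then has probability at least $\frac23$.

On $\Omega$ the pair $(\xi,I)$ satisfies Assumptions 3 and 4. The identity $1-K_b(\lambda)=\sum_jK_{b,j}(1-\cos j\lambda)$ shows that $I-K_b=F\Delta^2$, with $F$ of width at most $nb+2$ and $|F|_\infty\le C(nb)^2$. For this pair, therefore, $\operatorname{MISE}(b)\le C\{b^4+(nb)^{-1}\}$, and the minimum is at most $Cn^{-4/5}$.

Consider the event $\{\|\tilde g\|\ge\sigma\}$ under the common law of the data. If its probability is at least $\frac13$, the pair $(0,A')$ proves the theorem. Otherwise, for $Y=\xi+\eta$, the events $\Omega$ and $\{\|\tilde g\|<\sigma\}$ occur together with probability at least $\frac13$, and then $\|\tilde g-\xi\|\ge\sigma$. Conditioning on $\xi$ gives a realization $g$ in $\Omega$ for which $(g,I)$ has the stated properties. □

*Proof of the Corollary.* The normal law is determined by its moments. A non-normal law with all moments therefore has a nonzero cumulant of some order $u+1\ge3$. This cumulant equals the sum in (1·4) with $j_1=\cdots=j_u=0$, so Theorem 1 applies. In the normal case Theorem 2 gives, for any selector, a pair with $E\{\operatorname{ISE}(\hat b)\}\ge cn^{-3/5}$ and $\min\operatorname{MISE}\le Cn^{-7/10}$. □
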